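# The Subpolynomial Rate of Forward Selection for State-Adaptive Model Averaging under Weak Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

State-adaptive model averaging learns simplex-valued weights that depend smoothly on $s$ of $d$ observable states. Exhaustive search over the states has a polynomial excess-risk rate, and weak submodularity of the population gain is used to justify forward selection as a substitute. We determine the rate that this assumption delivers. We consider bounded i.i.d. data, fixed $s\ge2$, Hölder smoothness $\nu$, a submodularity ratio $\gamma$ valid on all subsets, and $d$ between $\log n$ and a power of $n$. Under correct specification, the best worst-case excess risk of a forward procedure with at most $d/(4s)$ steps is $\exp(-\sqrt{2\nu\lambda\log n})$ up to logarithmic factors, where $\lambda=-\log(1-\gamma/s)$. This is slower than every polynomial rate, even under exact submodularity. For statistical-query algorithms with between $nd^t$ and $cd^{t+1}/n$ queries, $1\le t<s$, the optimal rate has the same form with $s-t+1$ in place of $s$. Allowing misspecification replaces $2\nu$ by $\nu$ in that rate. Finally, any estimator with a polynomial rate on the submodular class yields a learner of comparable cost for Boolean juntas.

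**Keywords:** Adaptive model averaging; Forward selection; Weak submodularity; Lower bounds; Statistical queries; Secret sharing.

## 1 Introduction

Sparse nonparametric learning carries two costs. Estimating a function becomes harder with every coordinate on which it depends, and finding the right coordinates requires a combinatorial search. Greedy selection reduces the second cost by accepting a possibly larger set of coordinates, and so raises the first.

Arvanitis and Stengos (2026) meet both costs in state-adaptive model averaging, where a gate assigns weights to competing forecasts as a function of a few economic states. Their oracle inequality gives a polynomial rate for exhaustive search. Their implemented estimator uses forward selection, which they analyze under weak submodularity. Its bound contains a term of order $e^{-k\gamma/s}$ after $k\le s$ steps, and this term does not vanish as the sample grows. One may hope to recover a polynomial rate by taking more steps, changing the sieve, or searching more cleverly.

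This paper shows how far such changes can go. After $k$ steps the greedy error is about $e^{-\lambda k}$, while a smooth function of $k$ states is estimated with squared error about $n^{-2\nu/k}$. The two balance at $k\asymp\sqrt{\log n}$. This calculation appears wasteful, because the true gate has only $s$ arguments. We prove that it is exact, including the constant in the exponent.

The closest earlier result is due to Syrgkanis and Zampetakis (2020, Theorem 3.3). For binary features and approximately submodular explained variance, they run forward selection beyond $s$ steps and obtain an upper bound of order $n^{-1/(Cs+2)}$, up to logarithms. Our upper bound uses their balancing idea and the greedy analysis of Das and Kempe (2011) and Elenberg et al. (2018). Our lower bounds show that their polynomial rate has no counterpart for smooth functions of real-valued states. Azadkia and Chatterjee (2021) prove consistency of nonparametric forward selection when the best marginal gain at every insufficient set exceeds a fixed constant.

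Related lower bounds concern other questions. Nemhauser and Wolsey (1978) and Harshaw et al. (2019) bound approximation ratios for abstract set functions under a cardinality constraint. The former also study greedy search with partial enumeration, which we adopt. Foster et al. (2015) and Lin et al. (2026) establish hardness for linear regression with a sparse output. Tan et al. (2024) show that greedy trees fail when relevant variables have little or no marginal signal. Here the marginal signal is guaranteed by assumption, and our computational bounds place no sparsity restriction on the output.

There are four results, all for bounded data and fixed sparsity. First, partial enumeration followed by forward selection attains an explicit subpolynomial rate. Second, under correct specification, no forward procedure with at most $d/(4s)$ steps improves on plain forward selection by more than logarithmic factors. Third, each level of enumeration is optimal among statistical-query algorithms over a range of budgets, with or without misspecification. Fourth, a reduction from junta learning gives evidence that the obstruction extends to unrestricted algorithms.

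Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplement.

## 2 Sparse Gates and the Profile Gain

An observation is $Z=(Y,X,S)$ with law $P$. The response is $Y\in[-1,1]$, the vector $X\in[-1,1]^M$ collects $M\ge2$ candidate forecasts, and $S\in[0,1]^d$ is the state. A gate is a measurable map $w$ from $[0,1]^d$ to the probability simplex in $\mathbb R^M$. Its prediction and risk are

$$f_w=\sum_{m=1}^M w_m(S)X_m,\qquad R(w)=E(Y-f_w)^2 .$$

Fix $\nu>0$, and put $\ell=\lceil\nu\rceil-1$ and $\beta=\nu-\ell$. For a $C^\ell$ function $v$, let $\|v\|_\nu$ be the least $C$ such that

$$|\partial^\alpha v|\le C\quad(|\alpha|\le \ell),\qquad |\partial^\alpha v(y)-\partial^\alpha v(y')|\le C\sum_j|y_j-y'_j|^\beta\quad(|\alpha|=\ell).$$

Fix $C_W\ge1$. Let $\mathcal W_A$ contain the gates that depend only on $S_A$ and satisfy $\max_m\|w_m\|_\nu\le C_W$. For integer $\nu$, these are the ideal Sobolev classes of Arvanitis and Stengos (2026) with integrability index $\infty$. Define

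$$L(A)=\min_{w\in\mathcal W_A}R(w),\qquad G(A)=L(\varnothing)-L(A),\qquad R_s^\star=\min_{|A|\le s}L(A).$$

The classes are compact and nested, so the minima exist and $G$ is monotone. We measure performance by $R(\widehat w)-R_s^\star$. The estimate $\widehat w$ need be neither sparse nor smooth.

## 3 Seeded Forward Selection

Partition $[0,1]^A$ into cubes of side $h$, where $1/h$ is an integer. Let $\Pi w$ equal, on each cube, the degree-$\ell$ Taylor polynomial of $w$ at the lower corner. Then $R(\Pi w)$ is quadratic in the Taylor coefficients. It depends on $P$ only through the moments

$$E\big[\mathbf 1\{S_A\in\mathcal C\}\,\phi\,\phi'\big],\tag{1}$$

where $\mathcal C$ is a cube with corner $y_{\mathcal C}$, and $\phi,\phi'$ range over $Y$ and the functions $X_m(S_A-y_{\mathcal C})^\alpha$ with $|\alpha|\le\ell$.

Estimate the positive and negative parts of each integrand in (1), and let $\widehat R_A(w)$ be the resulting estimate of $R(\Pi w)$. Let $\widehat w_A$ minimize $\widehat R_A$ over $\mathcal W_A$, with minimum value $\widehat L(A)$. The size of this fitting problem does not depend on $d$.

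*Seeded forward selection of order $t$* starts once from every set of $t-1$ states. From each seed it takes $k$ steps, each adding the coordinate that minimizes $\widehat L$. It returns $\widehat w_A$ for the terminal set $A$ with the smallest $\widehat L(A)$. This requires at most $kd^t$ fits, and $t=1$ is ordinary forward selection. *Exhaustive search* instead minimizes $\widehat L$ over all sets of size $s$.

## 4 Statistical Theory

### 4.1 Setup and Regularity Conditions

The quantities $s\ge2$, $M$, $\nu$, $C_W$, $\gamma\in(0,1]$ and $\kappa\ge1$ are fixed. Observations are i.i.d., and $\log n\le d\le n^\kappa$. All statements hold for sufficiently large $n$. That threshold and the constants $c,C>0$ depend only on the fixed quantities.

**Assumption 4.1** (Weak submodularity). *For all disjoint $A,B\subseteq\{1,\dots,d\}$,*

$$\sum_{j\in B}\big(G(A\cup\{j\})-G(A)\big)\ge\gamma\big(G(A\cup B)-G(A)\big).$$

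The case $\gamma=1$ is exact submodularity. Arvanitis and Stengos (2026) impose the inequality only on sparse sets, so our lower bounds also apply under their condition. Our upper bound uses it for $|A|=O(\sqrt{\log n})$ and $|B|\le s$.

**Assumption 4.2** (Correct specification). *There are a set $A^\star$ with $|A^\star|\le s$ and a gate $w^\star\in\mathcal W_{A^\star}$ such that $E[Y\mid X,S]=f_{w^\star}$.*

We consider two regimes, each with an exponent $\mu$.

- The *correctly specified regime* contains all laws satisfying both assumptions, and $\mu=2\nu$.
- The *general regime* contains all laws satisfying Assumption 4.1, and $\mu=\nu$.

For $1\le t\le s-1$, define

$$p_t=\frac{\gamma}{s-t+1},\qquad \lambda_t=-\log(1-p_t),\qquad \psi_{t,\mu}(n)=\exp\Big(-\sqrt{\mu\lambda_t\log n}\Big).$$

A *statistical-query algorithm* accesses $P$ by adaptively submitting functions $\phi(Z)\in[0,1]$ (Kearns, 1998). We use the VSTAT$(n)$ oracle of Feldman et al. (2017), which may return any number within

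$$\max\Big\{1/n,\ \sqrt{P\phi\,(1-P\phi)/n}\Big\}$$

of $P\phi=E\phi(Z)$. Randomization and computation between queries are unrestricted.

### 4.2 Attainable Rates

**Theorem 4.3** (Upper bounds). *Fix either regime and $1\le t\le s-1$. There are choices of $k\asymp\sqrt{\log n}$ and $h$ such that, for every $P$ in the regime, seeded forward selection of order $t$ satisfies*

$$R(\widehat w)-R_s^\star\le C(\log n)^{\nu+2}\,\psi_{t,\mu}(n).$$

*With a suitable $h$, exhaustive search satisfies $R(\widehat w)-R_s^\star\le Cn^{-\mu/(2\mu+s)}\log n$.*

*The bounds hold with probability at least $1-1/n$ when (1) is estimated by sample means. They hold surely when it is estimated by statistical queries, of which the two methods use at most $nd^t$ and $nd^s$, respectively.*

The exhaustive rate serves only as a polynomial benchmark, and we have not optimized its exponent.

### 4.3 A Lower Bound for Forward Procedures

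**Definition 4.4** (Forward procedure). *A forward procedure starts from the empty set and takes at most $d/(4s)$ steps. Given the ordered list $A$ of selected states, it adds the $j\notin A$ with the best score, breaking ties by index. The score may be any function of $A$, $j$, the sample columns $(Y,X,S_A,S_j)$ and independent randomness. The final gate may be fitted in any way from the full sample, but its arguments must be among the selected states.*

The definition allows any sieve, penalty, optimizer, validation scheme, stopping rule or final pruning. It covers the neural procedure of Arvanitis and Stengos (2026) and the estimator of Section 3 with $t=1$.

**Theorem 4.5** (Forward lower bound). *For every forward procedure there is a law $P$ satisfying Assumptions 4.1 and 4.2 such that, with probability at least $1/3$,*

$$R(\widehat w)-R_s^\star\ge c(\log n)^{-2\nu-1}\,\psi_{1,2\nu}(n).$$

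This bound concerns actual samples and uses no computational hypothesis. It matches Theorem 4.3 up to logarithmic factors.

### 4.4 The Tradeoff between Search and Accuracy

**Theorem 4.6** (Statistical-query lower bound). *Fix either regime and $1\le t\le s-1$. For every statistical-query algorithm making at most $J$ queries, where $1\le J\le cd^{t+1}/n$, there are a law $P$ in the regime and a valid oracle such that, with probability at least $1/2$,*

$$R(\widehat w)-R_s^\star\ge c(\log n)^{-\mu-1}\,\psi_{t,\mu}(n).$$

*The output may be any gate on all $d$ states.*

Suppose that $d\ge n^3$. Theorems 4.3 and 4.6 then identify the optimal rate as $\psi_{t,\mu}(n)$, up to logarithmic factors, for every budget between $nd^t$ and $cd^{t+1}/n$. Each additional factor of $d$ improves only the constant under the square root. The rate stays subpolynomial up to $cd^s/n$ queries and is polynomial at $nd^s$ queries.

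Statistical queries do not capture every algorithm, so we also give a reduction. An *$s$-junta* is a function $F:\{\pm1\}^d\to\{\pm1\}$ of at most $s$ coordinates.

**Theorem 4.7** (Reduction from juntas). *Suppose that an estimator based on $n$ observations has excess risk at most $\varepsilon_n$ with probability at least $1-\alpha_n$, for every law satisfying Assumptions 4.1 and 4.2 with $\gamma=1$. Then every $s$-junta can be predicted at a fresh uniform point, from $2n+1$ uniform labelled examples, with error probability at most*

$$\alpha_n+(\log n)^{-2}+C\varepsilon_n(\log n)^{2\nu+1}\exp\Big(\sqrt{2\nu(\log2)\log n}\Big).$$

*The predictor runs the estimator once, evaluates its output once, and uses $nd(\log n)^{O(1)}$ further arithmetic operations and random draws.*

Take $n=d$. An estimator with a polynomial rate, $\alpha_n\to0$, and a running-time exponent independent of $s$ would learn juntas with such an exponent. The best published algorithms that we know take time $d^{\Theta(s)}$ (Mossel et al., 2004; Valiant, 2015).

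### 4.5 Implications

The examples have a large signal and a small one. Each state reveals the large signal with a fixed probability, which creates diminishing returns at every subset. The small signal can be read from the $s$ active states. It can also be read, with high probability, from any set of order $\sqrt{\log n}$ states, but only through a table with more than $n$ entries. The population gain credits this second route, so weak submodularity holds. A sample of size $n$ cannot use it.

The examples also bear on the interpretation of nearly tied greedy gains. Under the laws used for Theorem 4.5, all marginal gains at any set of inactive states agree up to $o(1)$. Yet the optimal $s$-sparse support is unique and has a constant risk margin (Remark S.8). Near ties alone therefore show neither that the target is set-valued nor that the selected support is nearly optimal.

## 5 Conclusion

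Weak submodularity on sets of growing size makes forward selection consistent for smooth sparse gates, but only at a subpolynomial worst-case rate. The same phenomenon occurs in ordinary nonparametric variable selection, since our examples use constant forecasts.

Two limits should be kept in view. The hard laws vary with $n$ and have discrete, strongly dependent states, so further design restrictions may allow faster rates. Also, in the general regime the constant is sharp only for statistical queries. For sample-based forward procedures in that regime, our results place the rate between $\psi_{1,2\nu}$ and $\psi_{1,\nu}$, up to logarithms.

---

# Supplement: Proofs and Additional Results

Write $D(A)=L(A)-R_s^\star$. For a set function $g$, write $\nabla_Bg(A)=g(A)-g(A\cup B)$ and $\nabla_j=\nabla_{\{j\}}$. Assumption 4.1 says that $g=D$ satisfies

$$\sum_{j\in B}\nabla_jg(A)\ge\gamma\,\nabla_Bg(A)\quad\text{for all disjoint }A,B.\tag{S1}$$

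## S.1 The Upper Bound

**Lemma S.1** (Profile comparison). *Let $|A|,|A'|\le\bar k$, where $\bar k\ge1$ and $h^{-\bar k}\le n'$. Suppose that each requested expectation $P\phi$ is estimated within $\sqrt{P\phi/n'}+1/n'$. Put*

$$\delta=MC_W\bar k^{\ell+1}h^\nu,\qquad \delta'=C\bar k^{2\ell}\sqrt{h^{-\bar k}/n'},$$

*and suppose that $\delta\le1$. If $\widehat L(A)\le\widehat L(A')$, then*

$$D(A)\le R(\widehat w_A)-R_s^\star\le D(A')+10\delta+2\delta'.\tag{S2}$$

*Under Assumption 4.2, also*

$$\sqrt{D(A)}\le\sqrt{R(\widehat w_A)-R_s^\star}\le\sqrt{D(A')}+2\delta+\sqrt{2\delta'}.\tag{S3}$$

*Proof.* For $w\in\mathcal W_A$, Taylor's theorem bounds each component of $w-\Pi w$ by $(\bar kh)^\ell C_W\bar kh^\beta$. Hence $|f_w-f_{\Pi w}|\le\delta$ and $|R(w)-R(\Pi w)|\le5\delta$.

Each cube contributes $O(\bar k^{2\ell})$ moments to $R(\Pi w)$, with coefficients bounded by $C_W^2$. Each moment has error at most $2\sqrt{P(S_A\in\mathcal C)/n'}+2/n'$. Summing over at most $h^{-\bar k}$ cubes by Cauchy–Schwarz gives $|\widehat R_A(w)-R(\Pi w)|\le\delta'$, uniformly in $w$. The same bounds hold for $A'$.

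If $w'$ attains $L(A')$, it follows that $R(\Pi\widehat w_A)\le R(\Pi w')+2\delta'$. This gives (S2). Under Assumption 4.2, excess risk is the squared $L^2(P)$ distance from $f_{w^\star}$, and the triangle inequality gives (S3). □

*Proof of Theorem 4.3.* Write $p=p_t$ and $\lambda=\lambda_t$. Set

$$k=\big\lfloor\sqrt{\mu\log n/\lambda}\big\rfloor-k_0,\qquad \bar k=k+s,\qquad h=1/\lceil e^{\lambda k/\mu}\rceil,\qquad n'=\frac{n}{2\log^2n}.$$

Since $\bar k\log(1/h)+2\lambda k\le\lambda k^2/\mu+O(k)$, a sufficiently large constant $k_0$ ensures that $h^{-\bar k}\le ne^{-2\lambda k}$. Therefore

$$e^{-\lambda k}\le C\psi_{t,\mu}(n),\qquad \delta\le Ck^{\ell+1}e^{-\lambda k\nu/\mu},\qquad \delta'\le Ck^{2\ell}e^{-\lambda k}\log n.\tag{S4}$$

The number of queries is at most $Ck^{2\ell+1}d^th^{-\bar k}\le nd^t$, and the oracle has the accuracy required by Lemma S.1. By Bernstein's inequality, a sample mean has that accuracy except with probability $2e^{-\log^2n}$. Only $\exp(O(\log^{3/2}n))$ functions arise from sets of size at most $\bar k$. All are therefore accurate with probability at least $1-1/n$.

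Let $A^\star$ be an optimal support, padded to size $s$, and consider a seed contained in it. Let $A$ contain this seed, and write $D_+=\max(D,0)$. If $D(A)>0$, apply (S1) to $B=A^\star\setminus A$. Since $|B|\le s-t+1$ and $D(A\cup B)\le0$, some $j\notin A$ satisfies

$$D_+(A\cup\{j\})\le(1-p)D_+(A).$$

If $D(A)\le0$, this holds for every $j$ by monotonicity.

Apply Lemma S.1 at each of the $k$ steps and once more for the choice among seeds. Since $D\le4$, (S2) gives

$$R(\widehat w)-R_s^\star\le4e^{-\lambda k}+(k+1)(10\delta+2\delta').$$

Under Assumption 4.2, (S3) gives

$$\sqrt{R(\widehat w)-R_s^\star}\le2e^{-\lambda k/2}+(k+1)\big(2\delta+\sqrt{2\delta'}\big).$$

Substituting (S4), with $\mu=\nu$ and $\mu=2\nu$ respectively, proves the first claim.

For exhaustive search, apply the lemma once with $\bar k=s$, $A'=A^\star$ and $h=1/\lceil n^{1/(2\mu+s)}\rceil$. This uses at most $Cd^sh^{-s}\le nd^s$ queries. □

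## S.2 Admissible Sources

A *source* is a random pair $(U,\xi)\in\{\pm1\}\times\Sigma^d$ such that $U$ is a function of $\xi_T$, for an active set $T$ with $|T|\le s$. The size of the alphabet $\Sigma$ is bounded in terms of $s$. Put $v(A)=E\operatorname{Var}(U\mid\xi_A)$. For $p\in(0,1/2]$, the source is *$p$-admissible* if

- $v(A)\ge2^{-s}$ whenever $A\not\supseteq T$, and
- $g_0(A)=(1-p)^{|A|}v(A)$ satisfies (S1).

For $A\not\supseteq T$, write $x_B=1-g_0(A\cup B)/g_0(A)$ and $x_j=x_{\{j\}}$. The second condition then reads $\sum_{j\in B}x_j\ge\gamma x_B$.

**The junta source.** Let $\xi$ be uniform on $\{\pm1\}^d$, let $U=F(\xi)$, and let $T$ contain exactly the relevant coordinates of the $s$-junta $F$.

**The threshold source.** This is the secret-sharing scheme of Shamir (1979) with a random threshold. Fix $1\le t\le s-1$, put $p=p_t$, and let $q$ be the least prime exceeding $s$. Let $T=(j_1,\dots,j_s)$ be ordered. Draw a fair sign $U$ and an independent $\Theta\in\{t+1,\dots,s\}$ with

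$$\Pr(\Theta>i)=(1-p)^{t-i}\,\frac{s-i}{s-t},\qquad t\le i\le s.$$

This sequence is nonincreasing because $p\le1/(s-t)$. Draw a uniform polynomial over $\mathbb F_q$ of degree less than $\Theta$ with constant term $U$, and let $V_{j_i}$ be its value at $i$. For $j\notin T$, let $V_j$ be independent and uniform on $\mathbb F_q$. Set $\xi_j=(\Theta,V_j)$.

By polynomial interpolation, any $\Theta$ active values determine $U$. Given $(U,\Theta)$, any fewer than $\Theta$ of them are independent and uniform.

**Lemma S.2** (Admissibility). *The junta source is $1/2$-admissible for $\gamma=1$. The threshold source is $p_t$-admissible.*

*Proof.* For a junta and $j\in T\setminus A$, we have $v(A)\ge E\operatorname{Var}(U\mid\xi_{-j})\ge2^{1-s}$. Every $x_j$ is at least $1/2$, so $\sum_{j\in B} x_j\ge1\ge x_B$ when $|B|\ge2$. The case $|B|\le1$ is immediate.

For the threshold source, $v(A)=\Pr(\Theta>|A\cap T|)$. This is at least $1/s\ge2^{-s}$ when $A\not\supseteq T$. Moreover, $g_0(A)=(1-p)^{|A\setminus T|}\Psi(|A\cap T|)$, where

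$$\Psi(i)=(1-p)^i\quad(i\le t),\qquad \Psi(i)=(1-p)^t\,\frac{s-i}{s-t}\quad(i\ge t).$$

Thus $x_j=p$ for $j\notin T$, and $x_B\le p|B\setminus T|+x_{B\cap T}$. It suffices to treat $B\subseteq T$.

Let $i=|A\cap T|$. If $i\ge t$, linearity gives $\sum_{j\in B} x_j=x_B$. If $i<t$, put $s'=s-t+1$. Then $x_j=\gamma/s'$, so we need $x_B\le|B|/s'$. For $i\le l<t-1$,

$$\Psi(l)-\Psi(l+1)=p\Psi(l)\le\Psi(i)/s'.$$

For $l\ge t-1$, the inequality $1-p\ge(s'-1)/s'$ gives $\Psi(l)\ge\Psi(t-1)(s-l)/s'$. Hence

$$\Psi(t-1)-\Psi(l)\le(l-t+1)\Psi(i)/s'.$$

Adding these bounds yields $\Psi(i)-\Psi(i+|B|)\le|B|\Psi(i)/s'$, as required. □

## S.3 Embedding a Source in a Weakly Submodular Problem

Fix a $p$-admissible source and $\mu\in\{\nu,2\nu\}$. Put

$$\lambda=-\log(1-p),\qquad K=\big\lceil\sqrt{\mu\log n/\lambda}\,\big\rceil,\qquad\theta=(1-p)(1-1/K).$$

Let $Q$ be the least prime with $Q^\mu\ge2^sK^2\theta^{-K}$, and put $N=Q^K$. For large $n$,

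$$\theta\ge\tfrac14,\qquad Q\ge4K^2,\qquad N\ge nK^{2K/\mu}\ge n\log^2n,\qquad Q^\mu\le CK^2e^{\sqrt{\mu\lambda\log n}}.\tag{S5}$$

The last inequality uses Bertrand's postulate and $(1-1/K)^{-K}\le4$.

A *table* assigns a possible value $(U'_\pi,\xi'_\pi)$ of the source to each of the $N$ polynomials $\pi$ over $\mathbb F_Q$ of degree less than $K$. Given a table, generate two independent layers.

1. *Coarse layer.* Draw $(U,\xi)$ from the source and independent variables $I_j\sim\text{Bernoulli}(1-\theta)$. Set $\sigma_j=(\xi_j,I_jU)$.
2. *Fine layer.* Draw $\pi$ uniformly and set $(U',\xi')=(U'_\pi,\xi'_\pi)$. Draw independent points $\rho_j$ uniformly from a fixed subset of $\mathbb F_Q$ of size $4K^2$. Set $\sigma'_j=(\xi'_j,\rho_j,\pi(\rho_j))$.

The two alphabets have sizes $m_1=3|\Sigma|$ and $m_2=4K^2Q|\Sigma|$. Identify them with $\{1,\dots,m_1\}$ and $\{0,\dots,m_2-1\}$. With $h_1=1/m_1$ and $h_2=h_1/(8m_2)$, define

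$$S_j=h_1(\sigma_j-\tfrac12)+h_2\sigma'_j.\tag{S6}$$

The possible values form an $h_2$-separated set $\mathcal X\subset(0,1)$, and $S_j$ determines both symbols. The interval of radius $h_2/8$ around $S_j$ lies within $h_1/8$ of the coarse center $h_1(\sigma_j-\frac12)$.

Finally, take $X=(1,-1,\dots,-1)$, so that $f_w=2w_1-1$. Any function $f$ with $|f|\le1$ is the prediction of the gate $((1+f)/2,(1-f)/2,0,\dots,0)$.

**Lemma S.3** (The coarse layer dominates). *For every table, the following hold.*

*(a) $E\operatorname{Var}(U\mid\sigma_A)=g(A)$, where $g(A)=\theta^{|A|}v(A)$.*

*(b) If $(\rho_j)_{j\in A}$ contains $K$ distinct values, then $\sigma'_A$ determines $U'$. This event fails with probability at most $\theta^{|A|-K}$.*

*(c) Let $b>0$. Suppose that $D'$ is nonincreasing, vanishes on supersets of $T$, and satisfies*

$$\sum_{j\in B}\nabla_jD'(A)\ge\nabla_BD'(A)-b^2Q^{-\mu}\theta^{|A|-K}\tag{S7}$$

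*for all disjoint $A,B$. Then $b^2g+D'$ satisfies (S1).*

*Proof.* (a) The sign $U$ is revealed unless $I_j=0$ for all $j\in A$. That event has probability $\theta^{|A|}$ and is independent of the source.

(b) Values at $K$ distinct points determine $\pi$, and hence $U'$. The probability bound is trivial if $|A|<K$. Otherwise, put $m=|A|-K+1$ and expose the points in order. Failure requires $m$ draws that each repeat an earlier value while fewer than $K$ values have appeared. Each such repeat has conditional probability at most $1/(4K)$. Since $\binom{K-1+m}{m}\le K^m$, failure has probability at most $4^{-m}\le\theta^{|A|-K}$.

(c) The claim is immediate if $|B|\le1$ or $A\supseteq T$. Otherwise, put $m=|B|\ge2$ and $\eta=1/K$. Since $g(A)=(1-\eta)^{|A|}g_0(A)$, admissibility gives

$$\frac{\sum_{j\in B}\nabla_jg(A)}{g(A)}=m\eta+(1-\eta)\sum_{j\in B}x_j\ge m\eta+(1-\eta)\gamma x_B.$$

On the other hand,

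$$\frac{\gamma\nabla_Bg(A)}{g(A)}=\gamma\big[1-(1-\eta)^m(1-x_B)\big]\le1-(1-\eta)^m+(1-\eta)\gamma x_B.$$

The difference is at least $m\eta-1+(1-\eta)^m$, which increases in $m$ and equals $\eta^2$ at $m=2$. Thus $b^2g$ satisfies (S1) with slack at least

$$b^2K^{-2}g(A)\ge b^2K^{-2}2^{-s}\theta^{|A|}\ge b^2Q^{-\mu}\theta^{|A|-K}.$$

Adding (S7) and using $\nabla_BD'\ge0$ completes the proof. □

We next show that the optimal predictor on every subset is smooth, with a constant independent of the subset's size. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$.

**Lemma S.4** (Dimension-free interpolation). *Let $\mathcal Y\subset[0,1]$ be $h$-separated, with $h\le1$. For $u:\mathcal Y^A\to[-1,1]$, define*

$$\bar u(y)=\sum_{x\in\mathcal Y^A}u(x)\prod_{j\in A}\varphi\Big(\frac{y_j-x_j}{h}\Big).$$

*Then $|\bar u|\le1$ and $\|\bar u\|_\nu\le C_\nu h^{-\nu}$, where $C_\nu\ge2$ depends only on $\nu$. The function interpolates $u$, and it is constant in $y_j$ within distance $h/8$ of each point of $\mathcal Y$.*

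*Proof.* The summands have disjoint supports. A derivative of order $|\alpha|\le\ell+1$ affects at most $\ell+1$ factors, so $|\partial^\alpha\bar u|\le Ch^{-|\alpha|}$. Changing one coordinate by $y$ changes a derivative of order $\ell$ by at most $Ch^{-\ell}\min(2,|y|/h)\le2Ch^{-\nu}|y|^\beta$. Changing coordinates one at a time proves the norm bound. The other claims follow from the choice of $\varphi$. □

Set $b=h_1^\nu/C_\nu\le1/2$ and $a=h_2^\nu/C_\nu\le bQ^{-\nu}$. The value of $b$ does not depend on $n$.

**Proposition S.5** (Correctly specified embedding). *Take $\mu=2\nu$. Given all preceding variables, let $Y\in\{\pm1\}$ have mean $bU+aU'$. For every table, the resulting law satisfies Assumptions 4.1 and 4.2, and*

$$a^2\ge c(\log n)^{-2\nu-1}e^{-\sqrt{2\nu\lambda\log n}}.\tag{S8}$$

*For the threshold source, $R_s^\star=1-b^2-a^2$.*

*Proof.* Independence of the layers gives

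$$E[Y\mid S_A]=b\,E[U\mid\sigma_A]+a\,E[U'\mid\sigma'_A].$$

Interpolate the first conditional expectation on the coarse centers at scale $h_1$, obtaining $\bar u_1$. Interpolate the second on $\mathcal X$ at scale $h_2$, obtaining $\bar u_2$. The function $f=b\bar u_1+a\bar u_2$ equals $E[Y\mid S_A]$ almost surely, and it satisfies $|f|\le1$ and $\|f\|_\nu\le2$. Its gate belongs to $\mathcal W_A$ and therefore attains $L(A)$.

For $A=T$, this function equals $bU+aU'$, which proves Assumption 4.2. It follows that

$$D=b^2g+D',\qquad D'(A)=a^2E\operatorname{Var}(U'\mid\sigma'_A).$$

The function $D'$ is nonincreasing and vanishes on supersets of $T$. By Lemma S.3(b), $0\le D'(A)\le b^2Q^{-2\nu}\theta^{|A|-K}$. This implies (S7), and hence Assumption 4.1.

Inequality (S8) follows from $a^2\asymp(K^2Q)^{-2\nu}$ and (S5). Finally, $R_s^\star=1-E(bU+aU')^2$, and $EU=0$ for the threshold source. □

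## S.4 The Misspecified Embedding

Under misspecification, a gate perturbation of size $h_2^\nu$ can reduce risk by order $h_2^\nu$ instead of $h_2^{2\nu}$. To use this, we make the smoothness constraint bind exactly along one coordinate.

Let $\iota$ be uniform on $\{0,\dots,\ell+1\}$, and define

$$\zeta(i)=(-1)^i\binom{\ell+1}{i}2^{-\ell-1},\qquad\varsigma=E\zeta(\iota)^2.$$

Then $|\zeta|\le1/2$. On these $\ell+2$ points, $\zeta$ spans the orthogonal complement of the polynomials of degree at most $\ell$. Write $[z]$ for the $\beta$-Hölder constant of $z^{(\ell)}$, and set

$$\varkappa=\sup\big\{E[z(\iota)\zeta(\iota)]/\varsigma:\ z\in C^\ell[0,\ell+1],\ [z]\le1\big\}.$$

**Lemma S.6** (A localized extremal function). *We have $0<\varkappa<\infty$. There is a compactly supported $z\in C^\ell(\mathbb R)$ with $[z]\le1$ and $z(i)=\varkappa\zeta(i)$ for $0\le i\le\ell+1$.*

*Proof.* Adding a polynomial of degree at most $\ell$ changes neither the objective nor the constraint. After normalizing the Taylor polynomial at zero, the Arzelà–Ascoli theorem gives a maximizer. A small multiple of a smooth interpolant of $\zeta$ shows that $\varkappa>0$. Subtracting a polynomial makes the maximizer's values equal to $\varkappa\zeta(i)$.

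Define $z^{(\ell)}$ to be zero at distance greater than $\|z^{(\ell)}\|_\infty^{1/\beta}$ from the interval. This keeps its Hölder constant at most one. A real Hölder function on a subset extends with the same constant (McShane, 1934), so we obtain a compactly supported extension $g_1$. Integrating $\ell$ times extends $z$ to a function that is a polynomial of degree less than $\ell$ on each outer half-line. If $\ell=0$, the proof is complete.

Otherwise, multiply by $\varphi(\cdot/H)$ for a large $H$. The $\ell$th derivative becomes $g_1+g_2$, where $g_2$ is supported in $H/8\le|y|\le H/4$ and $\|g_2\|_\infty+\|g_2'\|_\infty=O(1/H)$. For large $H$, each summand has Hölder constant at most one. The summands stay bounded while the distance between their supports tends to infinity. Their sum therefore also has constant at most one. □

Use the threshold source with $\mu=\nu$. Let $\varrho=\epsilon h_2$ for a small constant $\epsilon>0$. Add $\varrho\iota_j$ to each state in (S6), where the $\iota_j$ are independent copies of $\iota$. Given all these variables, let $Y\in\{\pm1\}$ have mean

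$$f^\circ=bU+U'\zeta(\iota_{j_1}).$$

**Proposition S.7** (Misspecified embedding). *If $\epsilon$ is sufficiently small, then for every table this law satisfies Assumption 4.1, and*

$$R_s^\star\le1-b^2-c(\log n)^{-\nu-1}\psi_{t,\nu}(n).$$

*Proof.* Put $a'=2C_W\varkappa\varrho^\nu\le1$. Let $e(A)$ be the minimum of $E(u-U')^2$ over functions $u$ of $\sigma'_A$ with $|u|\le a'\mathbf 1\{j_1\in A\}$. We claim that

$$\min_{w\in\mathcal W_A}E(f_w-f^\circ)^2=b^2g(A)+\varsigma e(A).\tag{S9}$$

*Step 1: lower bound.* Hold every variable other than $\iota_{j_1}$ fixed. Decompose $f_w=u\zeta(\iota_{j_1})+f^\perp$, with $f^\perp$ orthogonal to $\zeta$. If $j_1\notin A$, then $u=0$. Otherwise, rescaling the definition of $\varkappa$ gives $|u|\le a'$. Since $E\zeta(\iota)=0$,

$$E(f_w-f^\circ)^2=E(f^\perp-bU)^2+\varsigma E(u-U')^2.$$

Both $u$ and $f^\perp$ are functions of $(\sigma_A,\sigma'_A,\iota_A)$. The two layers and the $\iota_j$ are mutually independent, so the right side is at least $b^2g(A)+\varsigma e(A)$.

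*Step 2: attainment.* Let $\bar u_1$ be as in Proposition S.5. If $j_1\notin A$, the function $b\bar u_1$ attains the bound. Otherwise, let $u$ attain $e(A)$, and let $\bar u_2$ interpolate $u/a'$ on $\mathcal X$ at scale $h_2$. Set

$$f=b\bar u_1+f_2,\qquad f_2(y)=\bar u_2(y)\,z_\varrho(y_{j_1}),\qquad z_\varrho(y)=2C_W\varrho^\nu\sum_{x\in\mathcal X}z\Big(\frac{y-x}{\varrho}\Big).$$

For small $\epsilon$, the function $z_\varrho$ is supported within $h_2/16$ of $\mathcal X$. Thus $f(S)=bE[U\mid\sigma_A]+u\zeta(\iota_{j_1})$, which attains the bound. It remains to verify smoothness.

On the support of $z_\varrho$, the function $\bar u_2$ is locally constant in $y_{j_1}$. Consequently, for $|\alpha|\le\ell+1$ and $i=\alpha_{j_1}\le\ell$,

$$|\partial^\alpha f_2|\le Ch_2^{-(|\alpha|-i)}\varrho^{\nu-i}\le C\epsilon^\beta h_2^{\nu-|\alpha|}.$$

As in Lemma S.4, all the required derivative bounds and coordinatewise Hölder constants of $f_2$ are then $O(\epsilon^\beta)$. The one exception is the constant of $\partial_{j_1}^\ell f_2$ in direction $j_1$.

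For that case, take two points differing only in coordinate $j_1$. If both coordinates lie within $h_2/8$ of the same point of $\mathcal X$, then $b\bar u_1$ contributes zero to the Hölder quotient and $f_2$ contributes at most $2C_W$. Otherwise, either $z_\varrho^{(\ell)}$ vanishes at both or they are at least $h_2/16$ apart. The contribution of $f_2$ is then $O(\epsilon^\beta)$.

Since $\|b\bar u_1\|_\nu\le1$ and $b\le1/2$, a small $\epsilon$ gives $|f|\le1$ and $\|f\|_\nu\le2C_W$. The gate of $f$ lies in $\mathcal W_A$, which proves (S9).

*Step 3: weak submodularity.* The function $e$ is nonincreasing, and it takes its least possible value $(1-a')^2$ on supersets of $T$. Therefore

$$D=b^2g+D',\qquad D'=\varsigma\big[e-(1-a')^2\big].$$

On the set $A\cup\{j_1\}$, choose $u=a'U'$ on the event in Lemma S.3(b), and $u=0$ elsewhere. Since $h_2\le1/Q$, for small $\epsilon$ this gives

$$D'(A\cup\{j_1\})\le2\varsigma a'\theta^{|A|-K}\le b^2Q^{-\nu}\theta^{|A|-K}.$$

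There are three cases.

- If $j_1\notin A\cup B$, then $\nabla_BD'(A)=0$.
- If $j_1\in A$, then $\nabla_BD'(A)\le D'(A\cup\{j_1\})$.
- If $j_1\in B$, then $\nabla_BD'(A)\le\nabla_{j_1}D'(A)+D'(A\cup\{j_1\})$.

In each case (S7) holds, so Lemma S.3(c) gives Assumption 4.1.

Finally, the optimal prediction $bU+a'U'\zeta(\iota_{j_1})$ has risk $1-b^2-\varsigma(2a'-a'^2)\le1-b^2-\varsigma a'$. The stated bound follows from $a'\asymp(K^2Q)^{-\nu}$ and (S5). □

## S.5 Proofs of the Lower Bounds

From now on, the table entries are drawn independently from the source. Replacing a law by a large random sample from it is a familiar lower-bound device; see, for example, Niles-Weed and Rigollet (2022). For the threshold source, $T$ is a uniformly random ordered $s$-tuple of distinct coordinates.

Every realization gives a law in the required regime. It therefore suffices to prove the probability bounds of Theorems 4.5 and 4.6 on average over these choices.

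*Proof of Theorem 4.5.* Use Proposition S.5 with the threshold source and $t=1$. We begin with a symmetry argument related to that of Tan et al. (2024).

Fix $i$, condition on $(j_l)_{l\ne i}$, and delete those $s-1$ columns. Since $\Theta\ge2$, the remaining values $V_j$ in every source draw are independent and uniform given $(U,\Theta)$. The reduced sample, averaged over the table, is therefore independent of $j_i$. The index $j_i$ is uniform on the $d-s+1$ remaining coordinates. A run restricted to these coordinates thus selects $j_i$ within $d/(4s)$ steps with probability at most

$$\frac{d}{4s(d-s+1)}\le\frac1{2s}.$$

If $j_i$ is the first active state selected by the full run, then the restricted run makes the same choices up to and including that step. A union bound over $i$ shows that, with probability at least $1/2$, the full run selects no active state.

On this event, condition on $T$, the procedure's randomness, and the training sample with its latent variables. The gate $\widehat w$ is now fixed, and at least $N-n$ table entries remain independent source draws. We have

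$$R(\widehat w)-R_s^\star=\frac1N\sum_\pi e_\pi,$$

where $e_\pi\in[0,4]$ is the mean of $(f_{\widehat w}-bU-aU'_\pi)^2$ for a new observation with polynomial $\pi$. It depends on the table only through entry $\pi$.

For an unseen entry, $U'_\pi$ is a fair sign independent of the inactive coordinates of $\xi'_\pi$. Hence the conditional mean of $e_\pi$ is at least $a^2$. Since $n/N\to0$ and $Na^4\to\infty$, Chebyshev's inequality gives excess risk at least $a^2/2$ with conditional probability tending to one. Inequality (S8) completes the proof. □

**Remark S.8** (Near ties with a unique target). In this example, if $A\cap T=\varnothing$, then $g(A\cup\{j\})=\theta g(A)$ for every $j\notin A$. All marginal gains at $A$ therefore agree within $a^2=o(1)$. Yet every $A\ne T$ with $|A|\le s$ has $D(A)\ge b^2g(A)\ge b^28^{-s}$.

*Proof of Theorem 4.6.* Use the threshold source of order $t$, with Proposition S.5 or Proposition S.7 according to the regime. Let $P$ be the resulting random law, and let $\bar P_T$ be its average over tables. In both regimes,

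$$R_s^\star\le1-b^2-r_n,\qquad r_n=c(\log n)^{-\mu-1}\psi_{t,\mu}(n).\tag{S10}$$

*Step 1: a reference law.* Write $\xi'_j=(\Theta',V'_j)$ and $\mathbf V_j=(V_j,V'_j)$. Let $\omega$ collect $Y$, $U$, $\Theta$, $\Theta'$, $\pi$ and all the $I_j$, $\rho_j$ and, when present, $\iota_j$. The observation is a function of $(\omega,\mathbf V)$ that does not depend on $T$.

Under $\bar P_T$, the sign $U'$ is fair and independent of the components of $\omega$ other than $Y$. Given those components, $Y$ therefore has mean $bU$. In particular, the law of $\omega$ does not depend on $T$.

Let $P_0$ give $\omega$ this law and make $\mathbf V$ independent and uniform. Under $P_0$ we have $E[Y\mid S,U]=bU$, so every gate has risk at least $1-b^2$.

Under $\bar P_T$ and given $(\omega,U')$, the vector $\mathbf V_{T^c}$ is uniform and independent of $\mathbf V_T$. Any $t$ coordinates of $\mathbf V_T$ are also jointly uniform. Both properties survive averaging over $U'$. Let $\Lambda_T$ be the density of $\mathbf V$ given $\omega$, relative to the uniform law. It depends on $\mathbf V$ only through $\mathbf V_T$, so $\Lambda_T\le q^{2s}$. Its nonconstant Fourier coefficients on $(\mathbb F_q^2)^d$ vanish outside

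$$\mathcal F_T=\{y:\ \operatorname{supp}y\subseteq T,\ |\operatorname{supp}y|\ge t+1\}.$$

*Step 2: one query.* Fix $\phi$ with values in $[0,1]$. Put $v_0=P_0\phi(1-P_0\phi)$ and $\tau=\max\{1/n,\sqrt{v_0/n}\}$. Then $v_0\le n\tau^2$ and $\tau\le n\tau^2$.

We follow the Fourier method of Blum et al. (1994). Cauchy–Schwarz and Parseval's identity give

$$(\bar P_T\phi-P_0\phi)^2\le q^{2s}\,E_\omega\sum_{y\in\mathcal F_T}|\widehat\phi(\omega,y)|^2.$$

Each $y$ belongs to $\mathcal F_T$ with probability at most $(s/d)^{t+1}$. Moreover,

$$E_\omega\sum_{y\ne0}|\widehat\phi(\omega,y)|^2\le\operatorname{Var}_{P_0}\phi\le v_0.$$

Markov's inequality yields

$$\Pr\big(|\bar P_T\phi-P_0\phi|>\tau/4\big)\le16q^{2s}n(s/d)^{t+1}.\tag{S11}$$

Fix $T$ outside this event. The quantity $P\phi$ averages $N$ independent $[0,1]$ variables, one for each table entry, and has mean $\bar P_T\phi$. Their average variance is at most

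$$\bar P_T\phi\,(1-\bar P_T\phi)\le v_0+\tau/4\le\tfrac54n\tau^2.$$

Bernstein's inequality and (S5) give

$$\Pr\big(|P\phi-\bar P_T\phi|>\tau/4\ \big|\ T\big)\le2e^{-3N/(128n)}\le2e^{-(\log n)^2/43}.\tag{S12}$$

Outside both events, $|P\phi-P_0\phi|\le\tau/2$. This makes $P_0\phi$ a valid oracle answer for $P$. The claim is immediate if $v_0\le1/n$. Otherwise $\tau\le v_0$, so $P\phi(1-P\phi)\ge v_0/2$, and the oracle's tolerance is at least $\tau/\sqrt2$.

*Step 3: adaptive queries.* Let the oracle answer $P_0\phi$ whenever this is valid, and $P\phi$ otherwise. Fix the algorithm's randomness and run it on the answers $P_0\phi$. This produces at most $J$ queries and an output $w_0$, none of which depends on $T$ or the table. Append the query $(Y-f_{w_0})^2/4$.

Since $1\le J\le cd^{t+1}/n$ and $d\le n^\kappa$, a union bound in (S11) and (S12) applies for small $c$. With probability at least $1/2$, every one of these queries satisfies $|P\phi-P_0\phi|\le\tau/2$. On that event the actual run returns $w_0$. The appended query and (S10) then give

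$$R(w_0)\ge1-b^2-2n^{-1/2}\ge R_s^\star+r_n/2.$$

This proves the theorem. □

*Proof of Theorem 4.7.* Apply Proposition S.5 to the junta source, for which $\lambda=\log2$. The construction requires no knowledge of $T$.

Draw polynomials $\pi_0,\pi_1,\dots,\pi_n$ for one test observation and $n$ training observations. If $\pi_0$ occurs among the others, guess arbitrarily. This has probability at most $n/N\le(\log n)^{-2}$.

Otherwise, place the fresh unlabelled point in table entry $\pi_0$. Fill the at most $n$ entries needed for training with labelled examples. Use $n+1$ further examples for the coarse layers. This generates the training sample, the test state $S_0$ and its coarse sign $U_0$, without using the unknown label $U'_0$. Only the visited entries are generated, so the cost is as stated. Outside the collision event, the simulation agrees with sampling from the law given by a complete random table.

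Run the estimator and predict $\operatorname{sign}(f_{\widehat w}(S_0)-bU_0)$. An error implies

$$\big(f_{\widehat w}(S_0)-bU_0-aU'_0\big)^2\ge a^2.$$

Given the table and the fitted gate, the left side has mean $R(\widehat w)-R_s^\star$. Markov's inequality bounds the total error probability by $\alpha_n+n/N+\varepsilon_n/a^2$, and (S8) gives the stated bound. □
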